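\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\opt}{opt}

\title{Span bounds and the rate of Blackwell approximation\\ in discounted risk-sensitive stochastic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

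\begin{document}
\maketitle

\begin{abstract}
In a finite mixing Markov Decision Process, the first decision rule of an optimal discounted risk-sensitive policy is known to be average optimal when the discount factor $\beta$ is close enough to one. We ask how much this rule can lose at a given $\beta$. We assume that rewards lie in $[0,1]$ and that the discounted value functions have span at most $H\geq1$, but put no bound on the number of states or on the mixing constants. For the risk parameter $\gamma=0$ the loss is at most $H(1-\beta)$. We prove that for $\gamma>0$ the worst-case loss has exact order $(1-\beta)^{1/2}$. For $\gamma<0$ it lies between two powers of $1-\beta$ whose exponents are below $1/2$ and equal $\exp(-\Theta(|\gamma|H))$ for large $|\gamma|H$. A risk-averse controller who wants a fixed small loss thus needs, in the worst case, an effective horizon doubly exponential in $H$. A stationary rule assembled from several discounted rules loses at most $2\sqrt{H(1-\beta)}$ for every $\gamma$.
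\end{abstract}

\section{Introduction}
Long-run average problems for Markov Decision Processes (MDPs) are often solved through discounted problems with a discount factor $\beta$ close to one. For finite models with the expectation criterion, this is justified by Blackwell's theorem \cite{Bla}. In risk-sensitive control \cite{HM,DS}, a cumulative reward $Z$ is evaluated by its entropic utility
\[
\mu^\gamma(Z):=\tfrac1\gamma\ln\bE\big[e^{\gamma Z}\big],\qquad \mu^0(Z):=\bE[Z],
\]
where $\gamma<0$ describes risk aversion and $\gamma>0$ describes risk seeking. Optimal discounted policies $(\hat u_0^\beta,\hat u_1^\beta,\ldots)$ are then non-stationary in general \cite{Jaq}.

Convergence of normalised discounted values to the averaged ones was proved, under communication assumptions, by Cavazos-Cadena and Hern\'andez-Hern\'andez \cite{CH}. B\"auerle, Pitera and Stettner \cite{BPS24} obtained a Blackwell property under mixing: the first rule $\hat u_0^\beta$, used at every stage, is average optimal for all $\beta$ above a threshold that depends on the model; see also \cite{PS}. In \cite{BPS26} they restate this result (Theorem~5.4) and bound the span of the discounted value function uniformly in $\beta$ and $\gamma<0$ (Proposition~6.4). Their Blackwell theorem gives no estimate at a prescribed $\beta$.

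In the risk-neutral case, a span bound is all that such an estimate needs. If the span is at most $H$, a discounted optimal rule loses at most $H(1-\beta)$ in average reward, whatever the size and the mixing time of the model. Replacing mixing times \cite{JS} by spans \cite{WWY,ZC} in this reduction led to sharp sample complexity bounds in average-reward reinforcement learning. It is therefore natural to ask whether the two results from \cite{BPS26} combine into a risk-sensitive estimate of the same kind. We are not aware of earlier upper or lower bounds for this question.

We answer it for finite mixing models with rewards in $[0,1]$ whose discounted value functions have span at most $H\ge1$ for all discount factors and risk parameters. First, we show that the linear rate fails for every $\gamma>0$. The loss is at most $2\sqrt{H(1-\beta)}$, and the exponent $1/2$ is optimal; see Theorems~\ref{th:seeking} and~\ref{th:seeking.lower}.

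Second, and this is the main result, even the square-root rate fails for every $\gamma<0$. We construct models with two actions and strictly positive transition probabilities in which the loss is at least
\[
\delta_\gamma(1-\beta)^{\overline\kappa},\qquad
\overline\kappa=\tfrac12\log_2\big(1+e^{-|\gamma|H/C_*}\big).
\]
Here $C_*$ is an absolute constant, $\delta_\gamma>0$ depends only on $\gamma$, and $\beta$ is close to one. Every later rule $\hat u_j^\beta$ with $\beta^j\ge1/2$ obeys the same lower bound; see Theorem~\ref{th:averse.lower}. The models necessarily change as $\beta\to1$, and their mixing constants degenerate, while $H$ stays fixed.

Third, we show that this lower bound has the right form. For $\gamma<0$, a power rate with exponent $\frac1{44}e^{-202|\gamma|H}$ always holds; see Theorem~\ref{th:averse}. Hence the effective horizon $1/(1-\beta)$ that guarantees a fixed small loss is doubly exponential in $H$ for $\gamma<0$, whereas it is at most linear in $H$ for $\gamma\ge0$; see Corollary~\ref{cor:main}. The difficulty comes from repeating a single rule: choosing the stage separately for each state restores the square-root rate for every $\gamma$; see Theorem~\ref{th:stitch}.

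Two ideas come from other areas. The upper bound for $\gamma<0$ adapts the observation of Aizenman and Burchard \cite{AB} that a random curve which rarely runs straight gains length at each scale. The lower bound uses the signed multiplicative cascade \cite{BM}, also known as broadcasting on a tree \cite{EKPS}, above the Kesten--Stigum threshold. We prove an optimal stopping inequality for this cascade, which keeps the span bounded.

Section~\ref{S:prelim} fixes the notation. Section~\ref{S:increments} treats $\gamma\geq0$ and the assembled rule, and Section~\ref{S:averse} proves the upper bound for $\gamma<0$. The examples are built in Section~\ref{S:examples}. The cascade estimates are proved in Appendix~\ref{A:cascade}.

\section{Preliminaries}\label{S:prelim}
We use the notation of \cite{BPS26}. The state space $E$ and the action space $U$ are finite, $\bP^a(x,y)$ are the transition probabilities, and $c\colon E\times U\to[0,1]$ is the reward. A decision rule $u\colon E\to U$ is identified with the stationary policy that repeats it. For a policy $\pi=(a_i)$ and a starting state $x$, the discounted and averaged criteria are
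\[
J_\gamma(x,\pi;\beta):=\mu^\gamma\Big(\sum_{i\ge0}\beta^ic(X_i,a_i)\Big),\qquad
\tilde J_\gamma(x,\pi):=\liminf_{n\to\infty}\frac1n\,\mu^\gamma\Big(\sum_{i<n}c(X_i,a_i)\Big),
\]
both computed under $\bP_x^\pi$. We write $w^\beta(x,\gamma):=\sup_\pi J_\gamma(x,\pi;\beta)$, $\spn f:=\max f-\min f$ and $\eps:=1-\beta$. The mixing assumptions of \cite{BPS24,BPS26} are as follows.
\begin{itemize}
\item[(A.1)] $\overline\Delta:=\max|\bP^a(x,A)-\bP^{a'}(x',A)|<1$, the maximum being over all states $x,x'$, actions $a,a'$ and sets $A\subset E$.
\item[(A.2)] There are $N$ and $K$ such that the $N$-step transition probabilities of each Markov policy $\pi$ satisfy $\bP^{(\pi,N)}(x,y)\le K\,\bP^{(\pi,N)}(x',y)$ for all $x,x',y\in E$.
\end{itemize}
Both hold if all transition probabilities are positive.

Fix $\beta$ and $\gamma$. Let $\mu_{x,a}(f)$ be the entropic utility, with parameter $\gamma$, of $f\colon E\to\bR$ under $\bP^a(x,\cdot)$. For $r>0$ and $j\in\bZ$, put
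\[
T_rf(x):=\max_{a\in U}\,[\,r\,c(x,a)+\mu_{x,a}(f)\,],\qquad v_j(x):=\beta^jw^\beta(x,\beta^j\gamma).
\]
The operator $T_r$ is monotone and commutes with adding constants. We use the following known facts.

\begin{theorem}[Bellman equations and the Blackwell property]\label{th:known}
\leavevmode
\begin{enumerate}
\item[a)] {\rm\cite[Theorem 3.1]{BPS26}} We have $v_j=T_{\beta^j}v_{j+1}$. If $\hat u_j^\beta(x)$ is the maximiser with the lowest index in this equation, then $(\hat u_0^\beta,\hat u_1^\beta,\ldots)$ is optimal for $J_\gamma(\cdot,\cdot\,;\beta)$.
\item[b)] {\rm\cite[Theorem 2.4]{BPS24}} Under {\rm(A.1)} and {\rm(A.2)}, the optimal averaged value is a constant $\lambda(\gamma)$, and $T_1f=f+\lambda(\gamma)$ for some $f$.
\item[c)] {\rm\cite[Theorem 4.5]{BPS24}} Under {\rm(A.1)} and {\rm(A.2)}, for $\gamma\neq0$, the rule $\hat u_0^\beta$ is optimal for $\tilde J_\gamma$ whenever $\beta$ is sufficiently close to one.
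\end{enumerate}
\end{theorem}

For $H\ge1$, let $\cM(H)$ be the class of models as above that satisfy (A.1), (A.2) and
\begin{equation}\label{eq:H}
\spn{w^{\beta'}(\cdot,\gamma')}\le H\qquad\text{for all }\beta'\in(0,1),\ \gamma'\in\bR .
\end{equation}
We study the quantities
\[
\Loss_\gamma(u):=\lambda(\gamma)-\min_{x\in E}\tilde J_\gamma(x,u),\qquad
L(\beta,\gamma,H):=\sup_{\cM(H)}\Loss_\gamma(\hat u_0^\beta).
\]
Our examples satisfy \eqref{eq:H} in full. Our upper bounds use only its consequence $\spn{v_j}\le\beta^jH$, $j\in\bZ$.

\begin{remark}[Every mixing model has a span bound]
A model satisfying (A.1) and (A.2) belongs to $\cM(NK^2)$. Indeed, take the $N$-step laws of the optimal policy from two states and tilt both by $e^{\gamma rf}$. The tilted laws have density ratio at most $K^2$. Integrating their means of $f$ over $r\in[0,1]$, we see that the two entropic utilities of $f$ differ by at most $(1-K^{-2})\spn f$. Thus $\spn{v_0}\le N+(1-K^{-2})\spn{v_N}$, and this inequality can be iterated.
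\end{remark}

\section{Discounted increments and averaged loss}\label{S:increments}
In this section and the next, we fix a model in $\cM(H)$. The number $\Lambda_j:=\beta^j\lambda(\beta^j\gamma)$ is the optimal averaged value, at risk parameter $\gamma$, for the reward $\beta^jc$. Since $0\le c\le1$, we have
\begin{equation}\label{eq:Lip}
0\le\Lambda_j\le\beta^j,\qquad 0\le\Lambda_i-\Lambda_j\le\beta^i-\beta^j\qquad(i\le j).
\end{equation}
By iteration, for any rule $u$, function $f$ and constant $d$,
\begin{equation}\label{eq:verify}
c(x,u(x))+\mu_{x,u(x)}(f)\ge f(x)+d\ \text{ for all }x
\quad\Longrightarrow\quad \tilde J_\gamma(\cdot,u)\ge d .
\end{equation}

\begin{lemma}[One-step and multi-step increments]\label{lem:block}
We have
\begin{equation}\label{eq:one}
\Loss_\gamma(\hat u_0^\beta)\le\lambda(\gamma)-\min(v_0-v_1)\le\spn{v_0-v_1}.
\end{equation}
Moreover, for $j\in\bZ$, $m\ge1$ and $x\in E$,
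\begin{equation}\label{eq:block}
|v_j(x)-v_{j+m}(x)-m\Lambda_j|\le\beta^j\big(2H+\tfrac12\eps m(m-1)\big).
\end{equation}
\end{lemma}

\begin{proof}
By Theorem~\ref{th:known}~b), $T_{\beta^j}^nf/n\to\Lambda_j$ for every $f$. Monotonicity then gives the standard bounds (cf.\ \cite{Odo})
\begin{equation}\label{eq:odoni}
\min(T_{\beta^j}^mf-f)\le m\Lambda_j\le\max(T_{\beta^j}^mf-f).
\end{equation}
Since $v_0=T_1v_1$, the two inequalities in \eqref{eq:one} follow from \eqref{eq:verify} and \eqref{eq:odoni} with $f=v_1$. Next, comparing rewards stage by stage, we get
\[
0\le T_{\beta^j}^mv_{j+m}-v_j\le\sum_{i<m}(\beta^j-\beta^{j+i})\le\tfrac12\beta^j\eps m(m-1).
\]
Together with \eqref{eq:odoni} for $f=v_{j+m}$ and $\spn{v_j-v_{j+m}}\le2\beta^jH$, this proves \eqref{eq:block}.
\end{proof}

For $\bar m:=\lceil2\sqrt{H/\eps}\,\rceil$, inequality \eqref{eq:block} gives
\begin{equation}\label{eq:d}
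\bar d:=\frac{\min(v_0-v_{\bar m})}{\bar m}\ge\lambda(\gamma)-\frac{2H}{\bar m}-\frac{\eps(\bar m-1)}2\ge\lambda(\gamma)-2\sqrt{H\eps}.
\end{equation}
So the mean of the first $\bar m$ increments is controlled for every $\gamma$. For $\gamma>0$, convexity transfers the estimate to the first increment.

\begin{theorem}[Upper bound for non-negative risk parameters]\label{th:seeking}
Let $H\geq1$ and $\beta\in(0,1)$. Then $L(\beta,0,H)\le H(1-\beta)$, and $L(\beta,\gamma,H)\le2\sqrt{H(1-\beta)}$ for every $\gamma>0$.
\end{theorem}

\begin{proof}
The first claim is well known. It follows from \eqref{eq:one}, because $v_0-v_1=\eps w^\beta(\cdot,0)$ when $\gamma=0$. Let $\gamma>0$ and $x\in E$. The function
\[
r\mapsto r\,w^\beta(x,r\gamma)=\sup_\pi\tfrac1\gamma\ln\bE_x^\pi\big[e^{\gamma r\sum_i\beta^ic(X_i,a_i)}\big],\qquad r>0,
\]
is convex and non-decreasing, and equals $v_j(x)$ at $r=\beta^j$. Hence
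\[
\frac{v_0(x)-v_1(x)}\eps\ge\frac{v_0(x)-v_{\bar m}(x)}{1-\beta^{\bar m}}\ge\frac{v_0(x)-v_{\bar m}(x)}{\bar m\eps}.
\]
Thus $v_0-v_1\ge\bar d$, and the claim follows from \eqref{eq:one} and \eqref{eq:d}.
\end{proof}

For arbitrary $\gamma$ we can use \eqref{eq:d} by taking a maximum of shifted iterates, a standard device in nonlinear Perron--Frobenius theory \cite{GG}.

\begin{theorem}[A stationary rule assembled from several stages]\label{th:stitch}
Fix a model in $\cM(H)$, $\beta\in(0,1)$ and $\gamma\in\bR$. Let $j(x)$ maximise $v_j(x)+j\bar d$ over $0\le j<\bar m$, and put $u(x):=\hat u^\beta_{j(x)}(x)$. Then $\Loss_\gamma(u)\le2\sqrt{H(1-\beta)}$.
\end{theorem}

\begin{proof}
Let $f:=\max_{0\le j<\bar m}(v_j+j\bar d)$. Since $v_{\bar m}+\bar m\bar d\le v_0$, we have $f\ge v_{j+1}+(j+1)\bar d$ for all $0\le j<\bar m$. For $j=j(x)$, using $c\ge\beta^jc$, we obtain
\[
c(x,u(x))+\mu_{x,u(x)}(f)\ge v_j(x)+(j+1)\bar d=f(x)+\bar d .
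\]
Now apply \eqref{eq:verify} and \eqref{eq:d}.
\end{proof}

\section{Risk aversion and H\"older rates}\label{S:averse}
For $\gamma<0$ the function used in Theorem~\ref{th:seeking} is a supremum of concave functions, and that argument is not available. We use instead that, under a tilted measure, the centred reward process cannot keep its direction with probability close to one. Otherwise the same policy would beat the optimal value at a nearby risk parameter.

\begin{theorem}[Upper bound under risk aversion]\label{th:averse}
For $\gamma<0$, $H\ge1$ and $\beta\in(0,1)$,
\[
L(\beta,\gamma,H)\le10\,e^{2|\gamma|}\big(H^2(1-\beta)\big)^{\underline\kappa},\qquad
\underline\kappa:=\tfrac1{44}e^{-202|\gamma|H}.
\]
\end{theorem}

\begin{proof}
Put $t:=|\gamma|$, $h:=tH$, $p_0:=\frac1{11}e^{-202h}$ and $R_0:=81H\sqrt\eps$. Since $8\cdot81^{1/22}<10$, it is enough to prove
\begin{equation}\label{eq:goal}
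\Loss_\gamma(\hat u_0^\beta)\le8e^{2t}R_0^{p_0/2}.
\end{equation}
The loss never exceeds one, so we may assume $R_0\le1$. In particular, $\eps\le1/4$.

\medskip\noindent{\it Step 1)} We construct a family of submartingales. Fix $x\in E$. Start the process at time $1$ from $X_1=x$, and use the rule $\hat u_n^\beta$ at time $n\ge1$. Denote the law, the filtration and the rewards by $\bP$, $(\cF_n)$ and $(c_n)$. For $m\in\bZ$, let
\[
G_n^m:=\exp\Big(\gamma\Big[\sum_{1\le j<n}\beta^{j+m}c_j+v_{n+m}(X_n)-v_1(x)\Big]\Big).
\]
By Theorem~\ref{th:known}~a) and $\gamma<0$, each $G^m$ is a bounded $\bP$-submartingale, and $G^0$ is a martingale with mean one which is bounded away from zero. Define $d\bQ:=G^0_\infty\,d\bP$. Then $Y^m:=G^m/G^0$ is a bounded $\bQ$-submartingale. Set
\[
S_n:=\eps\sum_{1\le j<n}\beta^jc_j+\Lambda_n,\qquad e_m:=\frac{1-\beta^m}\eps .
\]
By \eqref{eq:Lip}, $|S_{n+1}-S_n|\le\eps\beta^n$, so the total variation of $S$ is at most one. Direct substitution gives
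\begin{equation}\label{eq:Y}
Y_n^m=\exp\big(t\,[e_mS_n+\zeta_n^m]\big),\qquad \zeta_n^m:=v_n(X_n)-v_{n+m}(X_n)-e_m\Lambda_n,
\end{equation}
and $\zeta^m_n\to0$ as $n\to\infty$.

We claim that, for $1\le|m|\le\eps^{-1/2}$,
\begin{equation}\label{eq:zeta}
\tfrac12|m|\le|e_m|\le2|m|,\qquad|\zeta_n^m|\le9H .
\end{equation}
The first part holds since $\beta^{|m|}\ge1/2$. For $m>0$ we have $|e_m-m|\le\eps m^2/2$, so \eqref{eq:block} gives $|\zeta_n^m|\le2H+1$. For $m=-l<0$, write
\[
-\zeta_n^m=\big(v_{n-l}(X_n)-v_n(X_n)-l\Lambda_{n-l}\big)+l(\Lambda_{n-l}-\Lambda_n)+(l+e_{-l})\Lambda_n .
\]
By \eqref{eq:block} and \eqref{eq:Lip}, the three terms have absolute values at most $4H+1$, $2\eps l^2$ and $2\eps l^2$. This proves \eqref{eq:zeta}.

\medskip\noindent{\it Step 2)} We show that no direction of $S$ is too likely. Interpolate $S$ linearly between integer times. For $R\in[R_0,1]$, define crossing times by $\tau_0:=1$ and
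\[
\tau_{i+1}:=\inf\{r>\tau_i:|S_r-S_{\tau_i}|=R\},\qquad\inf\emptyset:=\infty .
\]
Each $\lceil\tau_i\rceil$ is a stopping time, at which the path of $S$ up to $\tau_i$ is known. On $\{\tau_i<\infty\}$, put $D_i:=S_{\tau_{i+1}}-S_{\tau_i}\in[-R,R]$.

Take $m=\pm\lceil80H/R\rceil$. Then $|m|\le81H/R\le\eps^{-1/2}$, and \eqref{eq:zeta} gives $40H\le|e_m|R\le162H$. Rounding up a time changes $S$ by at most $\eps$, and $|e_m|\eps\le1\le H$. Hence $|\ln Y^m_{\lceil\tau_i\rceil}-te_mS_{\tau_i}|\le10h$, also when $\tau_i=\infty$. Optional sampling yields
\[
\bE^\bQ\big[e^{te_mD_i}\,\big|\,\cF_{\lceil\tau_i\rceil}\big]\ge e^{-20h}\qquad\text{on }\{\tau_i<\infty\}.
\]
Fix $\sigma\in\{-1,1\}$ and choose the sign of $m$, which is also the sign of $e_m$, opposite to $\sigma$. If $p$ is the conditional probability of $\{D_i\ne\sigma R\}$, then $e^{-20h}\le(1-p)e^{-40h}+pe^{162h}$. Therefore
\begin{equation}\label{eq:turn}
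\bQ\big(D_i\ne\sigma R\,\big|\,\cF_{\lceil\tau_i\rceil}\big)\ge\frac{e^{20h}-1}{e^{202h}-1}\ge\frac{20h}{202h\,e^{202h}}\ge p_0 .
\end{equation}

\medskip\noindent{\it Step 3)} We show that $S$ ends close to its starting point. Let $\cN(R)$ be the number of completed crossings of size $R$, and let $A(R):=R\,\bE^\bQ[\cN(R)]$. The bound on the total variation gives $A(R)\le1$.

Group the crossings of size $R$ into consecutive pairs. The crossings of size $2R$ correspond exactly to the completed pairs whose two members have the same direction. Given the first member of a pair, this happens with probability at most $1-p_0$, by \eqref{eq:turn}. So $\bE^\bQ[\cN(2R)]\le\frac12(1-p_0)(\bE^\bQ[\cN(R)]+1)$, and
\[
A(2R)\le(1-p_0)A(R)+R,\qquad R\in[R_0,1].
\]
Let $k:=\lfloor\frac12\log_2(1/R_0)\rfloor$ and $R:=2^kR_0\le\sqrt{R_0}$. Iteration gives $A(R)\le(1-p_0)^k+R$. Since $|S_\infty-S_1|\le R\,\cN(R)+R$, we conclude that
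\begin{equation}\label{eq:small}
\bE^\bQ|S_\infty-S_1|\le e^{-p_0k}+2\sqrt{R_0}\le4R_0^{p_0/2}.
\end{equation}

\medskip\noindent{\it Step 4)} We estimate the first increment. Take $m=-1$, so that $e_m=-1/\beta$. The function $\lambda$ is non-decreasing, so $S_1/\beta=\lambda(\beta\gamma)\ge\lambda(\gamma)$. By \eqref{eq:Y} and the submartingale property,
\[
e^{-t(v_0(x)-v_1(x))}\le\bE^\bQ\big[e^{-tS_\infty/\beta}\big]\le e^{-t\lambda(\gamma)}\,\bE^\bQ\big[e^{2t|S_\infty-S_1|}\big].
\]
As $|S_\infty-S_1|\le1$, the last expectation is at most $1+2te^{2t}\bE^\bQ|S_\infty-S_1|$. Hence
\[
v_0(x)-v_1(x)\ge\lambda(\gamma)-2e^{2t}\,\bE^\bQ|S_\infty-S_1| .
\]
The state $x$ was arbitrary, so \eqref{eq:one} and \eqref{eq:small} give \eqref{eq:goal}.
\end{proof}

\section{Examples and lower bounds}\label{S:examples}
Both examples are built from lotteries with four outcomes. We first describe their common form.

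\subsection{Lottery models}
Let $M(y):=\frac14(1+y+y^2+y^3)$. Call a real polynomial $q$ \emph{admissible} if it has degree at most two and all its coefficients have absolute value below $1/8$. The coefficients of $M(y)+(y-1)q(y)$ then form a strictly positive probability vector $\nu_q$ on $\{0,1,2,3\}$. For $s\in\bR$ and $y=y(s):=e^{s/6}$,
\[
\sum_{g=0}^3\nu_q(g)e^{sg/6}=M(y)\,W_q(s),\qquad W_q(s):=1+\frac{(y-1)q(y)}{M(y)} .
\]
A \emph{lottery model} consists of a finite set $\mathcal Z$ of sites, transition probabilities $p_a(z,z')$, admissible polynomials $q_{z,a}$ and a number $\eta\in[0,1)$. With $p_a^\eta:=(1-\eta)p_a+\eta/|\mathcal Z|$, it defines an MDP on $E:=\mathcal Z\times\{0,1,2,3\}$ by
\[
c((z,g),a):=1-\tfrac g6,\qquad\bP^a((z,g),(z',g')):=p_a^\eta(z,z')\,\nu_{q_{z,a}}(g').
\]
An action thus selects a move and an independent lottery, whose cost is paid at the next stage. For $\eta>0$ all transition probabilities are positive, so (A.1) and (A.2) hold.

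Write $W_{z,a}:=W_{q_{z,a}}$. Let $\opt$ mean minimum when $s>0$ and maximum when $s<0$. Let $V(z,s)$ be the optimal value of $\bE_z\prod_{j\ge0}W_{z_j,a_j}(\beta^js)$ for the site process with kernels $p_a^\eta$. Since $W_q(s)=1+O(s)$, the function $V$ is a locally uniform limit of finite-horizon values. It is therefore continuous in $(\beta,s,\eta)$, and
\begin{equation}\label{eq:V}
V(z,s)=\opt_{a\in U}\ W_{z,a}(s)\sum_{z'}p_a^\eta(z,z')V(z',\beta s).
\end{equation}
Comparing this recursion with the Bellman recursion of the MDP gives
\begin{equation}\label{eq:wV}
w^\beta((z,g),-s)=\frac1{1-\beta}-\frac1s\sum_{j\ge1}\ln M(y(\beta^js))-\frac g6-\frac1s\ln V(z,\beta s).
\end{equation}
For $\gamma=-s$, the action $\hat u_j^\beta(z,g)$ is the first optimiser in \eqref{eq:V} at $(z,\beta^{j+1}s)$, so it depends only on $z$. Finally, if $\eta>0$ and a rule $u$ depends only on the site, the Perron--Frobenius theorem gives
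\begin{equation}\label{eq:avg}
\tilde J_{-s}(\cdot,u)=1-\tfrac1s\ln M(y(s))-\tfrac1s\ln\mathsf r(u,s),
\end{equation}
where $\mathsf r(u,s)$ is the spectral radius of the matrix $[W_{z,u(z)}(s)\,p^\eta_{u(z)}(z,z')]_{z,z'}$.

\subsection{Early departure under risk seeking}
In the first example the better lottery changes after $m$ stages, and the journey to the new one takes about $m$ stages. The controller therefore leaves the currently better lottery at once.

\begin{theorem}[Optimality of the square-root rate]\label{th:seeking.lower}
For each $\gamma>0$ there are $\delta_\gamma>0$ and $\beta_\gamma<1$ such that $L(\beta,\gamma,H)\ge\delta_\gamma\sqrt{1-\beta}$ for all $H\ge1$ and $\beta\in[\beta_\gamma,1)$.
\end{theorem}

\begin{proof}
Let $\beta\ge1/2$, and let $m\geq1$ be an integer to be chosen. The numbers $y_j:=e^{-\gamma\beta^{j+1}/6}$ increase to one. The sites are $0,\ldots,m+1$, and there are three kinds of action.
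\begin{itemize}
\item \emph{Move} leads from $z$ to $\min(z+1,m+1)$. Its polynomial is $0$ for $z\le m$, and $(y_m-y)/20$ for $z=m+1$.
\item \emph{Stay} keeps the site $0$ unchanged, with polynomial $0$. At other sites it is identical to \emph{move}.
\item For each $z'$, a \emph{jump} leads from any site to $z'$, with the constant polynomial $1/10$.
\end{itemize}
Every site transition law is available at every site through a jump, and all lottery costs lie in $[0,1/2]$. By \eqref{eq:V}, $\spn{\ln V(\cdot,s)}\le|s|/2$ for every $s\neq0$ and every discount factor. By \eqref{eq:wV} and continuity at zero risk, the model belongs to $\cM(1)$ for each $\eta>0$.

Let $\eta=0$. The problem that determines $\hat u_0^\beta$ is then deterministic: one maximises the sum of the scores $\ln W_{z_j,a_j}(-\gamma\beta^{j+1})$. At stage $j$, a jump and a move at site $m+1$ score, respectively,
\[
F_j:=\ln\Big(1-\frac{1-y_j}{10M(y_j)}\Big)<0,\qquad
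B_j:=\ln\Big(1+\frac{(1-y_j)(y_j-y_m)}{20M(y_j)}\Big).
\]
Moving or staying at a site $z\le m$ scores zero. The number $B_j$ has the sign of $j-m$, so no policy scores more than $\sum_{j>m}B_j$.

From site $0$, always moving attains this bound. A policy that starts differently either jumps at some stage or misses $B_{m+1}$, so it is strictly worse. From any other site, always moving falls short of the bound by at most $\sum_{j<m}|B_j|\le\gamma m^2\eps$. An initial jump falls short by at least $|F_0|\ge(1-e^{-\gamma/12})/10$. Choose $m:=\lfloor\theta\eps^{-1/2}\rfloor$, where $\theta\in(0,1)$ satisfies $\gamma\theta^2<(1-e^{-\gamma/12})/10$, and let $\beta$ be close enough to one that $m\ge1$ and $(m+1)\eps\le1$. Then $\hat u_0^\beta$ moves at every site. The comparisons are strict, so this remains true for small $\eta>0$.

Put $y:=e^{-\gamma/6}$. The rule \emph{stay} has spectral radius at least $1-\eta$. On the other hand, as $\eta\to0$,
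\[
\mathsf r(\hat u_0^\beta,-\gamma)\to1-\frac{(1-y)(y_m-y)}{20M(y)},\qquad\text{where}\quad
y_m-y\ge\frac{\gamma y}6(1-\beta^{m+1})\ge\frac{\gamma y\theta}{12}\sqrt\eps .
\]
For small $\eta>0$ the claim follows from \eqref{eq:avg}.
\end{proof}

\subsection{A cascade of lotteries under risk aversion}
We now come to the main construction.

\begin{theorem}[Lower bound under risk aversion]\label{th:averse.lower}
There is an absolute constant $C_*$ with the following property. For each $\gamma<0$ there are $\delta_\gamma>0$ and $\beta_\gamma<1$ such that, for every $H\ge1$ and $\beta_1\in[\beta_\gamma,1)$, some model in $\cM(H)$ with two actions and strictly positive transition probabilities satisfies
\begin{equation}\label{eq:lower}
\Loss_\gamma(\hat u_j^\beta)\ge\delta_\gamma(1-\beta)^{\overline\kappa},\qquad
\overline\kappa:=\tfrac12\log_2\big(1+e^{-|\gamma|H/C_*}\big),
\end{equation}
for all $\beta\in[\beta_\gamma,\beta_1]$ and all $j\ge0$ with $\beta^j\ge1/2$. If \eqref{eq:lower} is required only for one $\beta$ and for $j=0$, then $(1-\beta)^{-2}$ states suffice.
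\end{theorem}

The controller will be offered a long sequence of lotteries, which she may abandon at any time. The sequence is neutral if entered now and favourable if entered one stage later. She therefore pays to wait, and the first rule, when repeated, pays to wait forever. To keep the span bounded, the sequence must never be very favourable, whatever the parameters and the stopping strategy. We need two ingredients.

\begin{lemma}[Lotteries tuned to a risk level]\label{lem:lottery}
For $t>0$ there are $\alpha_1(t)\in(0,1)$ and $C_1(t)<\infty$ with the following property. For every $\alpha\in(0,\alpha_1(t)]$ and $s_*\in[t/4,t]$, there are admissible polynomials $q^+$ and $q^-$ such that
\begin{enumerate}
\item[a)] $\pm\alpha\theta\le\ln W_{q^\pm}(s_*e^\theta)\le\pm\alpha\theta+C_1(t)\theta^2$ for $|\theta|\le1$;
\item[b)] $q^\pm(y(s))\ge0$ for all real $s\notin[s_*/e,es_*]$.
\end{enumerate}
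\end{lemma}

\begin{proof}
With $y_*:=y(s_*)$, take
\[
q^\pm(y):=\frac{e^{-t/3}}{32}(y-y_*)^2\pm\alpha\,\frac{6M(y_*)}{s_*y_*(y_*-1)}\,(y-y_*).
\]
The coefficients of the first term are at most $1/16$ in absolute value, so $q^\pm$ is admissible for small $\alpha$. In b), the distance $|y(s)-y_*|$ is bounded below in terms of $t$, so the first term dominates for small $\alpha$.

The two terms give a decomposition $W_{q^\pm}(s_*e^\theta)=1+G(\theta)\pm\alpha F(\theta)$, with $F(0)=0$ and $F'(0)=1$. By compactness there is $C=C(t)$ such that $\theta^2/C\le G(\theta)\le C\theta^2$ and $|F(\theta)-\theta|\le C\theta^2$ for $|\theta|\le1$. If $\alpha C+\alpha^2\le1/C$, then
\[
e^{\pm\alpha\theta}\le1\pm\alpha\theta+\alpha^2\theta^2\le W_{q^\pm}(s_*e^\theta)\le1\pm\alpha\theta+2C\theta^2,
\]
which proves a).
\end{proof}

The second ingredient decides which of the two lotteries is offered. Fix $b\in(2^{-1/2},1)$ and $n=2^k$ with $k\geq1$. Consider the binary tree whose leaves, from left to right, are $0,\ldots,n-1$. Give the root the sign $+1$. Independently, each other node copies the sign of its parent with probability $(1+b)/2$, and reverses it otherwise.

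Let $\xi_j$ be the sign of leaf $j$, and let $\omega_j\in\{-1,1\}^k$ list the signs on the path from the root to this leaf, the root excluded. Then $(\omega_j)$ is a time-inhomogeneous Markov chain: one keeps the signs of the common ancestors of $j$ and $j+1$ and draws the others afresh. Let $(\cG_j)$ be its filtration, with $\cG_n:=\cG_{n-1}$. Put
\[
\chi:=2b^2-1,\qquad\Gamma:=\ln\frac{b^2}{1-b^2},\qquad l_0:=\lceil1/\chi\rceil+1,\qquad\alpha_0(b):=\tfrac13\chi\,4^{-l_0}.
\]
Note that $\alpha_0$ is increasing in $b$.

\begin{proposition}[Drift and optimal stopping of the cascade]\label{pr:cascade}
There is an absolute constant $C_0$ such that the following holds for all $b$ and $k$.
\begin{enumerate}
\item[a)] If $\vartheta<0$ and $\rho:=|\vartheta|(2b)^k\le\chi/3$, then $\bE\exp(\vartheta\sum_{j<n}\xi_j)\le e^{-\rho/2}$.
\item[b)] Let $I\subset\{0,\ldots,n-1\}$ be a non-empty interval, and let $j\mapsto\vartheta_j$ be affine with $|\vartheta_j|\le\alpha_0(b)$ on $I$. Then, for every $(\cG_j)$-stopping time $\tau$,
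\[
\bE\Big[\exp\Big(\sum_{j\in I,\ j<\tau}\vartheta_j\xi_j\Big)\,\Big|\,\cG_{\min I}\Big]\ge e^{-C_0\Gamma}.
\]
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{A:cascade}. What matters is that the drift $(2b)^k$ in a) is almost linear in $n$ for $b$ near one, while the bound in b) does not depend on $n$.

\begin{proof}[Proof of Theorem~\ref{th:averse.lower}]
Put $t:=|\gamma|$ and $C_*:=22C_0$. Choose $b$ so that $\Gamma=tH/C_*$; then $b=2^{-\overline\kappa}$. Let $b_1\le b$ be the corresponding value for $H=1$, and set $\alpha:=\min\{\alpha_0(b_1),\alpha_1(t)\}$. This number depends only on $\gamma$.

\medskip\noindent{\it Step 1)} We build a component for each pair $(\beta,t')$ with $\eps\le1/8$ and $t'\in[t/2,t]$. Let $n=2^k$ be the largest power of two with $(n+2)\eps\le1/2$. Then $1/6<n\eps\le1/2$, and
\[
s_j:=t'\beta^{j+2}\in[t/4,t],\qquad0\le j<n .
\]
Let $q_j^\pm$ be given by Lemma~\ref{lem:lottery} with $s_*=s_j$. Put $\rho:=\alpha|\ln\beta|(2b)^k$. Since $(2b)^k=n^{1-\overline\kappa}$ and $\eps\le|\ln\beta|\le2\eps$, we have
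\begin{equation}\label{eq:rho}
\tfrac16\alpha\eps^{\overline\kappa}\le\rho\le\alpha\le\chi/3 .
\end{equation}
The sites are an entrance $o$, a resting site $\partial$, and the pairs $(j,\omega)$ with $0\le j<n$ and $\omega\in\{-1,1\}^k$. The two actions work as follows.
\begin{itemize}
\item At $o$, \emph{wait} stays at $o$, with the constant polynomial $\rho/8$. \emph{Enter} leads to $(0,\omega_0)$, with polynomial $0$.
\item At $(j,\omega_j)$, \emph{continue} uses the polynomial $q_j^{\xi_j}$ and leads to $(j+1,\omega_{j+1})$, or to $\partial$ if $j=n-1$. \emph{Quit} leads to $\partial$, with polynomial $0$.
\item At $\partial$, both actions stay at $\partial$, with polynomial $0$.
\end{itemize}
One component gives $4(n^2+2)\le\eps^{-2}$ states. We shall join finitely many components by identifying their resting sites.

\medskip\noindent{\it Step 2)} We show that any such union belongs to $\cM(H)$ for every $\eta\in(0,1)$. In this step $V$ refers to an arbitrary discount factor $\beta'$.

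At each site some action has $W\equiv1$. By Lemma~\ref{lem:lottery}~b), all weights satisfy $W(s)\le1$ for $s<0$, and $W(s)\ge1$ for $0<s<t/(4e)$. Hence $V(\cdot,s)\equiv1$ in both of these ranges.

For $s>0$, put $\Phi(z,s):=V(z,s)/V(\partial,s)$. We claim that
\begin{equation}\label{eq:Phi}
e^{-C_0\Gamma}\le\Phi(z,s)\le1 .
\end{equation}
Divide \eqref{eq:V} by the same equation at $\partial$. This gives
\begin{equation}\label{eq:kill}
\Phi(z,s)=\min_aW_{z,a}(s)\Big[\psi(s)\sum_{z'}p_a(z,z')\Phi(z',\beta's)+1-\psi(s)\Big],
\end{equation}
where $\psi(s):=(1-\eta)V(\partial,\beta's)/V(\partial,s)\in(0,1)$ does not depend on $z$ or $a$. The actions \emph{quit} and \emph{enter} give the upper bound in \eqref{eq:Phi}.

For the lower bound, iterate \eqref{eq:kill} with minimising actions until the risk level is below $t/(4e)$. This writes $\Phi(z,s)$ as an expected product of weights along the \emph{unperturbed} site process, cut off at an independent time. Condition on that time. The process spends a deterministic number of stages at an entrance, where the weights are at least one. It then follows one cascade from some position $j_0$ until a stopping time $\tau$, after which all weights equal one. Either phase may be empty.

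Position $j$ is visited at a deterministic risk level $s_je^{\theta_j}$. Both this level and $s_j$ are geometric in $j$, so $\theta_j$ is affine in $j$. Thus $I:=\{j_0\le j<n:|\theta_j|\le1\}$ is an interval. By Lemma~\ref{lem:lottery}, the product of the weights is at least $\exp(\sum_{j\in I,\,j<\tau}\alpha\theta_j\xi_j)$. Proposition~\ref{pr:cascade}~b) now proves \eqref{eq:Phi}.

By \eqref{eq:wV}, for every $s\ne0$,
\[
\spn{w^{\beta'}(\cdot,-s)}\le\frac12+\frac{4e}t\,C_0\Gamma=\frac12+\frac{4e}{22}H\le H .
\]
The case $s=0$ follows by continuity.

\medskip\noindent{\it Step 3)} We show that waiting is strictly optimal. Consider the component for $(\beta,t')$, with $\eta=0$, discount factor $\beta$ and risk parameter $-t'$. The first rule at $o$ is determined by \eqref{eq:V} at $(o,\beta t')$.

If the controller enters now, position $j$ is visited at level $s_j$. All weights then equal one, by Lemma~\ref{lem:lottery}~a), so entering has value exactly $1$. If she waits once, enters, and never quits, position $j$ is visited at level $\beta s_j$. By Lemma~\ref{lem:lottery}~a), Proposition~\ref{pr:cascade}~a) and $y-1\le M(y)$, waiting therefore has value at most
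\[
\big(1+\tfrac\rho8\big)\,e^{C_1(t)n\ln^2\beta}\ \bE\exp\Big(\alpha\ln\beta\sum_{j<n}\xi_j\Big)\le\exp\big(2C_1(t)\eps-\tfrac38\rho\big).
\]
By \eqref{eq:rho}, $\rho\ge\alpha\sqrt\eps/6$. So this value is below $1$ for $\beta\ge\beta_\gamma$, where $\beta_\gamma\in[7/8,1)$ depends only on $\gamma$.

\medskip\noindent{\it Step 4)} We choose the union and estimate the loss. Let $\mathcal K:=[\beta_\gamma,\beta_1]\times[t/2,t]$. By continuity, each point of $\mathcal K$ has a compact neighbourhood in $\mathcal K$ on which waiting remains strictly optimal in the component of that point, and on which $1-\beta$ varies by a factor of at most two. Take a finite subcover and join the corresponding components. They do not interact when $\eta=0$. By uniform continuity, the strict inequalities persist for all small $\eta>0$.

Let $\beta\in[\beta_\gamma,\beta_1]$ and $\beta^j\ge1/2$. The rule $\hat u_j^\beta$ is the first rule for the risk parameter $-t\beta^j$, and $(\beta,t\beta^j)\in\mathcal K$. So it waits at the entrance of a component for which, by \eqref{eq:rho}, $\rho\ge\frac1{12}\alpha(1-\beta)^{\overline\kappa}$. The spectral radius of a non-negative matrix is at least each diagonal entry, so
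\[
\mathsf r(\hat u_j^\beta,t)\ge(1-\eta)\Big(1+\frac\rho8\cdot\frac{y(t)-1}{M(y(t))}\Big).
\]
The rule that always enters and quits has spectral radius $1$. For small $\eta>0$, formula \eqref{eq:avg} gives \eqref{eq:lower}, with $\delta_\gamma$ depending only on $\gamma$. For a single $\beta$ and $j=0$, the component for $(\beta,t)$ is enough.
\end{proof}

We can now collect the bounds. Let $\mathcal T(\delta,\gamma,H)$ be the infimum of all $T\geq1$ such that $L(\beta,\gamma,H)\le\delta$ whenever $1/(1-\beta)\ge T$.

\begin{corollary}[Worst-case loss and required horizon]\label{cor:main}
Let $H\ge1$. For $\gamma\neq0$ and $\beta\in[\beta_\gamma,1)$,
\begin{align*}
\delta_\gamma(1-\beta)^{1/2}&\le L(\beta,\gamma,H)\le2\big(H(1-\beta)\big)^{1/2}&&\text{if }\gamma>0,\\
\delta_\gamma(1-\beta)^{\overline\kappa}&\le L(\beta,\gamma,H)\le10e^{2|\gamma|}\big(H^2(1-\beta)\big)^{\underline\kappa}&&\text{if }\gamma<0 .
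\end{align*}
For $\gamma\ge0$ and $\delta\in(0,1)$, we have $\mathcal T(\delta,\gamma,H)\le4H/\delta^2$. For fixed $\gamma<0$ and $\delta\in(0,\delta_\gamma)$,
\[
\frac1{C_*}\le\liminf_{H\to\infty}\frac{\ln\ln\mathcal T(\delta,\gamma,H)}{|\gamma|H}\le\limsup_{H\to\infty}\frac{\ln\ln\mathcal T(\delta,\gamma,H)}{|\gamma|H}\le202 .
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{th:seeking}, \ref{th:averse}, \ref{th:seeking.lower} and~\ref{th:averse.lower}. For $\gamma<0$ and large $H$, they give
\[
(\delta_\gamma/\delta)^{1/\overline\kappa}\le\mathcal T(\delta,\gamma,H)\le H^2\big(10e^{2|\gamma|}/\delta\big)^{1/\underline\kappa}.\qedhere
\]
\end{proof}

\begin{remark}[Scope of the bounds]
By Theorem~\ref{th:known}~c), no single model can satisfy our lower bounds for all $\beta$ near one. The bounds show that the risk-neutral rate cannot be recovered from the span bound alone. By \eqref{eq:one}, they also apply to the error of the increment $v_0(x)-v_1(x)$, which approximates $\lambda(\gamma)$ in \cite[Theorem 5.2]{BPS26}, at the worst reference state $x$. For $\gamma<0$ we have not found the exact exponent: for large $|\gamma|H$, the logarithms of $\underline\kappa$ and $\overline\kappa$ agree only up to an absolute factor.
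\end{remark}

\appendix
\section{Selected properties of signed cascades}\label{A:cascade}

\begin{proof}[Proof of Proposition~\ref{pr:cascade}]
Let $\vartheta$ be an affine function on $\bR$. Identify a node $v$ of height $l$ with its set of leaves $\{i2^l,\ldots,(i+1)2^l-1\}$, and denote its sign by $\sigma_v$. Put
\[
Z_v:=\sum_{j\in v}\vartheta_j\xi_j,\qquad\Theta_v:=\max_{[i2^l,(i+1)2^l]}|\vartheta|,\qquad\rho_v:=(2b)^l\Theta_v .
\]
We use two facts about affine functions. First, on either half of the interval, the maximum of $|\vartheta|$ is at least $\Theta_v/3$. So every child $u$ of $v$ satisfies
\begin{equation}\label{eq:child}
\rho_v/6\le\rho_u\le\rho_v/(2b)\le\rho_v/\sqrt2 .
\end{equation}
Second, on one of the two outer quarters of the interval, $\vartheta$ does not change sign and $|\vartheta|\ge\Theta_v/2$. For $l\ge2$, we call the corresponding grandchild of $v$ \emph{dominant}. Below, $C$ denotes absolute constants.

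\medskip\noindent{\it Step 1)} We derive a recursion and prove a). Define $z_v$ and $r_v$ by
\[
\ln\bE[e^{Z_v}\mid\sigma_v=\sigma]=z_v+\sigma r_v,\qquad\sigma=\pm1 .
\]
(For the root, this refers to the cascade started from the sign $\sigma$.) For a node other than the root, let $\varphi_v(\sigma)$ be the expectation of $e^{Z_v}$ given that the parent has sign $\sigma$. Then $\varphi_v(\sigma)=e^{z_v}(\cosh r_v+b\sigma\sinh r_v)$, so $|\ln\varphi_v(\sigma)-z_v|\le|r_v|$.

At leaf $j$ we have $z=0$ and $r=\vartheta_j$. At other nodes, conditional independence gives the usual Ising recursion, with sums over the two children $u$ of $v$:
\begin{equation}\label{eq:rec}
r_v=\sum_u\artanh(b\tanh r_u),\qquad z_v=\sum_u\Big[z_u+\tfrac12\ln\big(1+(1-b^2)\sinh^2r_u\big)\Big].
\end{equation}
For $r\ge0$ we have $br(1-r^2/3)\le\artanh(b\tanh r)\le br$. The logarithmic term in \eqref{eq:rec} lies between $0$ and $\ln\cosh r_u\le r_u^2/2$. Together with \eqref{eq:child}, this yields
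\begin{equation}\label{eq:upper}
|r_v|\le\rho_v,\qquad0\le z_v\le\frac{\rho_v^2}2\sum_{i\ge1}(2b^2)^{-i}=\frac{\rho_v^2}{2\chi}.
\end{equation}
Suppose that $\rho_v\le1$ and that $\vartheta$ has constant sign on $v$. Then $r_v$ has this sign, and the descendants $u$ at depth $i$ below $v$ satisfy $r_u^2\le2^{-i}$. Since $\prod_{i\ge1}(1-2^{-i}/3)\ge2/3$, we get
\begin{equation}\label{eq:rlow}
|r_v|\ge\tfrac23(2b)^l\min_{j\in v}|\vartheta_j| .
\end{equation}
In the setting of a), at the root, $z_v+r_v\le\rho^2/(2\chi)-\frac23\rho\le-\rho/2$. This proves a).

\medskip\noindent{\it Step 2)} We find a threshold $\rho_*\in[\chi,C\Gamma]$ such that, for all nodes $v$ other than the root and both signs $\sigma$,
\begin{align}
\rho_v\le\rho_*\quad&\Longrightarrow\quad|\ln\varphi_v(\sigma)|\le C\rho_v,\label{eq:P1}\\
\rho_*/6\le\rho_v\le\rho_*\ \text{ and }\ l\ge l_0\quad&\Longrightarrow\quad\varphi_v(\sigma)\ge1.\label{eq:P2}
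\end{align}
By \eqref{eq:upper}, $\ln\varphi_v\ge-\rho_v$ always holds. Put $A:=20000$, and note that $\Gamma=\ln\frac{1+\chi}{1-\chi}\ge2\chi$.

Suppose first that $\chi\le1/A$, and take $\rho_*:=A\chi\le1$. Then \eqref{eq:P1} follows from \eqref{eq:upper}. For \eqref{eq:P2}, note that $1-b^2\ge1/4$, so the logarithmic term in \eqref{eq:rec} is at least $r_u^2/10$ when $|r_u|\le1$. For $2\le i\le l_0$, the dominant grandchild contains $2^{i-2}$ nodes $u$ at depth $i$ below $v$. By \eqref{eq:rlow}, each has $|r_u|\ge\frac13\rho_v(2b)^{-i}$. Since $(1+\chi)^{l_0}\le7$ and $l_0-1\ge1/\chi$, we obtain
\[
z_v\ge\frac{\rho_v^2}{360}\sum_{i=2}^{l_0}(1+\chi)^{-i}\ge\frac{\rho_v^2}{2520\chi}\ge\rho_v\geq|r_v|,
\]
where we used $\rho_v\ge A\chi/6$. This proves \eqref{eq:P2}.

Suppose now that $\chi>1/A$. Put $p:=(1-b)/2$ and $\rho_*:=192\ln(1/p)>1$. Since $p\ge(1-\chi)/8$ and $\Gamma\ge2/A$, we have $\rho_*\le C\Gamma$.

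With conditional probability at least $p^4$, each of the four grandchildren $u$ of $v$ has a sign with $\sigma_u\sum_{j\in u}\vartheta_j\ge0$. Given such signs, the mean of $Z_v$ equals $b^{l-2}\sum_u|\sum_{j\in u}\vartheta_j|$. The dominant grandchild alone contributes at least $\rho_v/8$. Jensen's inequality gives $\varphi_v(\sigma)\ge p^4e^{\rho_v/8}$, which proves \eqref{eq:P2}.

For \eqref{eq:P1}, let $d:=\min\{l,\lceil2\log_2\rho_*\rceil\}$. Each descendant $u$ at depth $d$ is a leaf or has $\rho_u\le1$. In both cases $z_u+|r_u|\le(1+A/2)\rho_u$. Conditioning on the signs at depth $d$, we get
\[
\ln\varphi_v(\sigma)\le(1+A/2)\sum_u\rho_u\le(1+A/2)\,b^{-d}\rho_v .
\]
Finally, $d\ln(1/b)\le3p\,\big(1+2\log_2(192\ln(1/p))\big)$, which is bounded for $0<p<0.15$. This proves \eqref{eq:P1}.

\medskip\noindent{\it Step 3)} We cover $I$ by nodes to which Step 2) applies. If $I$ is a single point, we may take $\vartheta$ constant. So in all cases the slope of $\vartheta$ is at most $2\alpha_0(b)$ in absolute value. Call $v$ \emph{light} if $\rho_v\le\rho_*$. By \eqref{eq:child}, descendants of light nodes are light. Each node of height at most $l_0$ that meets $I$ is light, since
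\[
\rho_v\le2^{l_0}\alpha_0(b)(1+2^{l_0+1})\le3\cdot4^{l_0}\alpha_0(b)=\chi .
\]
Call the maximal light nodes that meet $I$ \emph{blocks}. They are disjoint, and their union is an interval $I'\supset I$. A block other than the root has a parent that meets $I$ and is not light. It therefore has height at least $l_0$ and, by \eqref{eq:child}, satisfies the hypothesis of \eqref{eq:P2}.

\medskip\noindent{\it Step 4)} We construct a submartingale and prove b). For $j\in I'$, let $B(j)$ be the block containing $j$, and put
\[
\Psi_j:=\bE\Big[\exp\Big(\sum_{i\in B(j),\ i\ge j}\vartheta_i\xi_i\Big)\,\Big|\,\cG_j\Big],\qquad\Psi_{\max I'+1}:=1 .
\]
The leaves of $B(j)$ to the right of $j$ split into the right siblings of the nodes on the path from $B(j)$ down to $j$. There is at most one such sibling $v$ at each depth $d\ge1$ below $B(j)$, and it has $\rho_v\le2^{-d/2}\rho_*$. Given $\cG_j$, the corresponding sums $Z_v$ are independent and the signs of their parents are known. Thus $\Psi_j$ is the product of $e^{\vartheta_j\xi_j}$ and of one value of $\varphi_v$ for each sibling. By \eqref{eq:P1}, $|\ln\Psi_j|\le C\rho_*$.

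For $\min I\le j\le\max I'+1$, let
\[
Y_j:=\Psi_j\exp\Big(\sum_{\min I\le i<j}\vartheta_i\xi_i\Big).
\]
If $j$ and $j+1$ lie in the same block, or if $j=\max I'$, then $\bE[Y_{j+1}\mid\cG_j]=Y_j$. If $j+1$ starts a new block $B$, then
\[
\bE[Y_{j+1}\mid\cG_j]=Y_j\,\bE[e^{Z_B}\mid\cG_j]\ge Y_j\min_\sigma\varphi_B(\sigma)\ge Y_j
\]
by \eqref{eq:P2}. So $Y$ is a submartingale. Apply optional sampling at the time $(\tau\vee\min I)\wedge(\max I+1)$, and use the bound on $|\ln\Psi_j|$ at both ends. The conditional expectation in b) is then at least $e^{-2C\rho_*}$. Since $\rho_*\le C\Gamma$, the proof is complete.
\end{proof}

\end{document}
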